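# On the Phases of Regret in Memoryless Linear Quadratic Control: The High-Dimensional Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— An unknown static plant with $m$ inputs and $n$ noisy outputs is to follow a reference under quadratic cost. We determine the minimax regret jointly in $n$, $m$, the horizon $T$, the dimension of the reference and the input penalty $\lambda$. The bounds cover all policies and match up to a factor $\log^2(2/\lambda)$, which involves neither the dimensions nor the horizon. With many outputs, regret can pass through five phases: linear growth, growth as $\sqrt{\log T}$, growth as $\sqrt T$, a plateau, and a second $\sqrt T$ phase with a smaller coefficient. Learning begins at a horizon proportional to $\sqrt n$, long before the plant can be identified. The lower bound follows from an information inequality for adaptive regression observed through an unknown matrix.**

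## I. Introduction

Most results on regret in adaptive linear quadratic control concern a fixed plant and a growing horizon. Regret is logarithmic in certain tracking problems [2], and of order $\sqrt T$ for the regulator with unknown dynamics [3], [4]. To locate the cause of this difference, Ziemann and Sandberg [1] studied the stateless plant $y=Bu+w$ and asked whether the dimensions of $B$ can produce a phase transition. They showed that singular Fisher information forces $\sqrt T$ regret on regular, asymptotically unbiased policies. Liu [6] has since classified the minimax growth rates on fixed, affinely parametrized families.

These results do not describe a plant whose size is comparable to the horizon. For such a plant one wants to know when learning starts, whether $B$ must be identified first, and when the asymptotic law takes over. We answer these questions for the model of [1].

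*a) Contribution:* Let the reference span at most $k$ dimensions, put $\bar k=\min(k,m)$, and define

$$T_\lambda=m\sqrt{\frac{n\bar k}{\lambda}},\qquad \Phi_\lambda=\min\left\{T,\ \sqrt{\frac{m^2T}{\lambda}+T_\lambda^2\log\Big(e+\frac{T}{T_\lambda}\Big)}\right\}.$$

Theorem 5.4 shows that, up to absolute constants and a factor $\log^2(2/\lambda)$, the minimax regret is

$$\Psi=\min\{\Phi_\lambda,\ \Phi_1+m\sqrt{nm}\}.\tag{1}$$

Here $\Phi_\lambda$ is the regret of a controller that probes all input directions equally. The term $m\sqrt{nm}$ is the price of discovering which directions are cheap to probe. Once it is paid, $\lambda$ no longer matters.

For a set point ($k=1$) with $1\ll1/\lambda\ll m/\log n$ and $n\gg m^2/\lambda$, formula (1) has five phases. Logarithms are omitted from the boundaries below.

| Horizon | Minimax regret |
|---|---|
| $T\le T_\lambda$ | $T$ |
| $T_\lambda\le T\le n$ | $m\sqrt{(n/\lambda)\log(e+T/T_\lambda)}$ |
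| $n\le T\le\lambda nm$ | $m\sqrt{T/\lambda}$ |
| $\lambda nm\le T\le nm$ | $m\sqrt{nm}$ |
| $nm\le T$ | $m\sqrt T$ |

The first three rows are sharp up to absolute constants. So is the last, once $T$ exceeds $nm$ by logarithmic factors. Theorem 5.5 adds that open-loop identification followed by any feedforward design can be polynomially worse.

*b) Related Work:* The dimension dependence of the leading $\sqrt T$ term for the regulator is studied in [3], [5]. Jia [7] finds an exact no-learning threshold for a problem with one output. The rate $m\sqrt T$ is familiar from linear and quadratic bandits [8], [9]. To our knowledge, the three middle phases and the joint characterization (1) are new.

Several ingredients have precedents. For nonadaptive data, a $\sqrt n$ threshold appears in regression with many weak instruments [10], and a $\sqrt{nm}$ threshold in one-sided singular subspace estimation [12]. Multiplying independent estimates to remove bias is the split-sample device of [11]. Our controller is feedback optimization with an inexact sensitivity [14], analyzed with the potential of [15]. Hidden linear maps make exploration costly in recent lower bounds for bandit convex optimization; see [13] and the work of Rajaraman and Han discussed there. Feedback in that problem is scalar. Here the learner sees all $n$ outputs and may use unbounded adaptive inputs, which is the difficulty addressed by Theorem 4.2.

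*c) Notation:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The energy of a sequence $(x_t)$ is $\sum_t|x_t|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences; subscripted constants are fixed. For an orthogonal projection $\Pi$, put $\Pi^\perp=I-\Pi$. Standard facts (A1)–(A4) are stated in the Appendix.

## II. Problem Formulation

The plant and the stage cost are

$$y_t=Bu_t+w_t,\qquad f_t(u)=|r_t-Bu|^2+\lambda|u|^2.\tag{2}$$

The matrix $B\in\mathbb R^{n\times m}$ is unknown, $\|B\|\le1$, and $\lambda\in(0,1]$. The noises $w_t$ are independent $N(0,I_n)$ vectors. The references satisfy $|r_t|\le1$ and lie in a subspace of dimension $k$, where $1\le k\le n$.

A policy knows $n,m,T,\lambda$ and the reference sequence. It chooses $u_t\in\mathbb R^m$ as any measurable function of past outputs and a random seed.

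*Definition 2.1:* Let $\ell_t(u)=f_t(u)-\min f_t$ and $\ell_t=\ell_t(u_t)$. The minimax regret is

$$R^*(\lambda)=\sup_{(r_t)}\ \inf_{\text{policies}}\ \sup_{\|B\|\le1}\ \mathbf E\sum_{t=1}^T\ell_t .$$

*Lemma 2.2:* The function $R^*$ is nonincreasing, and $1/2\le R^*(\lambda)\le T$.

*Proof:* Let $\lambda<\lambda'$. After rescaling the input, the subclass $\|B\|^2\le\lambda/\lambda'$ with penalty $\lambda$ becomes the full class with penalty $\lambda'$. Zero input has regret at most $T$. For $r_1=e_1$ and $B=\pm\sqrt\lambda\,e_1e_1^\top$, every first input has average loss at least $1/2$. ∎

*Example 2.3:* Let $m=1$ and $B=b$, so that the optimal input is $b^\top r/(|b|^2+\lambda)$. Two pulses of energy $\tau$ give independent estimates $\hat b,\hat b'$, each with mean squared error $n/\tau$. Their inner product estimates $|b|^2$ without bias and has variance $2|b|^2/\tau+n/\tau^2$. Thus energy of order $\sqrt n$ suffices for control, while identification needs order $n$.

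## III. Regret Decomposition

In this section we allow a known penalty $u^\top\Lambda u$, $\Lambda\succeq0$, in place of $\lambda|u|^2$. With $H=B^\top B+\Lambda\succ0$ and $u_t^*=H^{-1}B^\top r_t$,

$$\ell_t(u)=(u-u_t^*)^\top H(u-u_t^*).\tag{3}$$

Since $f_t(0)\le1$, we have $|r_t-Bu_t^*|\le1$ and $u_t^{*\top}Hu_t^*\le1$.

*a) Feedback Through a Crude Model:* Suppose that $\mu I\preceq H\preceq2I$ for a known $\mu\in(0,1]$, and that $\Phi_\mu<T$. Set

$$\tau=\frac{\Phi_\mu}{m},\qquad \gamma=\frac2\mu,\qquad \kappa=\frac{2}{\sqrt\mu},\qquad s=\frac{48m}{\mu}\Big(1+\frac n\tau\Big).$$

Note that $\tau\ge1$. The controller first applies $\sqrt\tau e_1,\dots,\sqrt\tau e_m$. This gives $\hat B=B+\Delta$, where $\Delta$ has independent $N(0,1/\tau)$ entries. The model $\hat B$ is never updated, and $\|\Delta\|$ may far exceed $\|B\|$.

Next define features $\phi_t\in\mathbb R^{\bar k}$. If $k\le m$, they are the coordinates of $r_t$ in an orthonormal basis of the reference subspace. If $k>m$, then $\phi_t$ is the projection of $\hat B^\top r_t/\sqrt2$ onto the unit ball. Starting from $K_{m+1}=0$ and $V_m=sI$, the controller runs

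$$\begin{aligned}u_t&=K_t\phi_t,& g_t&=\hat B^\top(y_t-r_t)+\Lambda u_t,\\ V_t&=V_{t-1}+\phi_t\phi_t^\top,\quad& K_{t+1}&=\operatorname{proj}_t\big(K_t-\gamma g_t\phi_t^\top V_t^{-1}\big).\end{aligned}\tag{4}$$

Here $\operatorname{proj}_t$ projects onto $\{\|K\|\le\kappa\}$ in the norm $\|KV_t^{1/2}\|_F$.

*Lemma 3.1:* If $k\le m$ or $\mu\ge1/2$, this controller has regret at most $C\Phi_\mu$.

*Proof:* We first choose a comparator $K^\circ$ with $\|K^\circ\|\le\kappa$ and write $\ell_t^\circ=\ell_t(K^\circ\phi_t)$. If $k\le m$, take $H^{-1}B^\top$ restricted to the reference subspace. Its norm is at most $\mu^{-1/2}$, and $\ell^\circ_t=0$. Otherwise take $K^\circ=\sqrt2H^{-1}$. Then $|B^\top r_t|\le\sqrt2$ gives $\ell_t^\circ\le|\Delta^\top r_t|^2/\mu$. In both cases $\mathbf E\ell_t^\circ\le m/(\mu\tau)$.

Write $g_t=\nabla_t+\nu_t+\nu_t'+\hat B^\top w_t$, where

$$\nabla_t=H(u_t-u_t^*),\qquad \nu_t=\Delta^\top(Bu_t^*-r_t),\qquad \nu_t'=\Delta^\top B(u_t-u_t^*).$$

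Let $\varepsilon$ be the norm of $\Delta^\top$ restricted to the range of $B$. This range has dimension at most $m$, so $\mathbf E\varepsilon^2\le Cm/\tau$ by (A1). Moreover,

$$\mathbf E|\nu_t|^2\le m/\tau,\qquad|\nabla_t|^2\le2\ell_t,\qquad|\nu_t'|^2\le\varepsilon^2\ell_t\le8\kappa^2\varepsilon^2.$$

Put $d_t=(K_t-K^\circ)\phi_t$, so that $|d_t|\le2\kappa$. By (3) and Young's inequality,

$$\begin{aligned}2d_t^\top\nabla_t&\ge\ell_t-\ell_t^\circ+\mu|d_t|^2,\\ 2|d_t^\top\nu_t|&\le\tfrac\mu2|d_t|^2+\tfrac2\mu|\nu_t|^2,\\ 2|d_t^\top\nu_t'|&\le\tfrac14\ell_t+16\kappa^2\varepsilon^2.\end{aligned}$$

Let $D_t=\|(K_t-K^\circ)V_{t-1}^{1/2}\|_F^2$ and $h_t=\phi_t^\top V_t^{-1}\phi_t$. The projection is nonexpansive, so

$$D_{t+1}\le D_t+|d_t|^2-2\gamma d_t^\top g_t+\gamma^2h_t|g_t|^2.$$

Since $\gamma h_t\le1/24$, averaging over $w_t$ gives

$$\gamma^{-1}\mathbf E[D_{t+1}-D_t\mid\text{past}]\le-\tfrac12\ell_t+\ell_t^\circ+\tfrac3\mu|\nu_t|^2+17\kappa^2\varepsilon^2+\gamma h_t\|\hat B\|_F^2.$$

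We have $D_{m+1}/\gamma\le2\bar ks$ and $\gamma\mathbf E\|\hat B\|_F^2\le s$. On every run,

$$\sum_t h_t\le\log\det(V_T/s)\le\bar k\log\Big(1+\frac T{\bar ks}\Big).$$

The initial pulses cost at most $6m\tau$. With $\psi(x)=x\log(e+T/x)$, summation yields the decomposition

$$\mathbf E\sum_t\ell_t\le C\Big(m\tau+\frac{mT}{\mu\tau}+\psi(\bar ks)\Big).\tag{5}$$

The first two terms in parentheses are at most $\Phi_\mu$. For the third, put $l=\log(e+T/T_\mu)$. Then $\bar ks\le48(m^2/\mu+T_\mu/\sqrt l)$. The function $\psi$ is increasing and subadditive, and

$$\psi(m^2/\mu)\le m^2/\mu+m\sqrt{T/\mu}\le2\Phi_\mu,\qquad \psi(T_\mu/\sqrt l)\le2T_\mu\sqrt l\le2\Phi_\mu.$$

The first estimate uses $m^2/\mu\le\Phi_\mu^2/T\le\Phi_\mu$. ∎

*b) Learning Which Inputs Are Cheap:* A preliminary experiment can make $H$ well conditioned. We return to $\Lambda=\lambda I$.

*Lemma 3.2:* With $m_1=m+\log(2T/(\lambda\Phi_1))$,

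$$R^*(\lambda)\le C\Big(\Phi_1+m\sqrt{m_1(n+m_1)}\,\log\frac2\lambda\Big).\tag{6}$$

*Proof:* Let $J=\lceil\log_2(1/\lambda)\rceil$, and let $\tau_0$ be a large constant multiple of $\sqrt{m_1(n+m_1)}$. Since $\Phi_{1/2}\le\sqrt2\Phi_1$, zero input proves (6) unless $\Phi_{1/2}<T$ and $2Jm\tau_0\le T$. Assume both.

Put $\lambda_j=\max(2^{-j},\lambda)$ and $H_j=B^\top B+\lambda_jI$. Starting from $M_0=I$, we construct matrices that with high probability satisfy

$$\tfrac12M_j\preceq H_j\preceq2M_j.\tag{7}$$

Given $M_j$, let $P=M_j^{-1/2}$ and apply each input $\sqrt{\tau_0}Pe_i$ twice. This gives independent estimates $Z=BP+\Delta$ and $Z'=BP+\Delta'$. Set

$$\hat W=\tfrac12(Z^\top Z'+Z'^\top Z)+\lambda_{j+1}P^2,\qquad M_{j+1}=P^{-1}\hat WP^{-1}.$$

If $M_{j+1}\succeq(\lambda/2)I$ fails, replace $M_{j+1}$ by $I$.

Under (7), the matrix $W=PH_{j+1}P$ has spectrum in $[1/4,2]$. Apply (A1) to $(BP)^\top\Delta$, to $(BP)^\top\Delta'$, to $\Delta$, and to $\Delta^\top\Delta'$ given $\Delta$. Except with probability $Ce^{-2m_1}$,

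$$\|\hat W-W\|\le C\sqrt{m_1/\tau_0}+C\sqrt{m_1(n+m_1)}/\tau_0\le1/8.$$

In that case no replacement occurs, and (7) holds for $j+1$. Hence all stages succeed except with probability $CJe^{-2m_1}\le C\lambda\Phi_1/T$.

Now run the controller of Lemma 3.1 with $\mu=1/2$ in the coordinates $u=M_J^{-1/2}\bar u$. On success, the expected total regret is at most $C(Jm\tau_0+\Phi_1)$. On failure we still have $\|M_j^{-1}\|\le2/\lambda$ for all $j$. The regret is then at most $C(Jm\tau_0+m\tau+T)/\lambda\le CT/\lambda$, which contributes $C\Phi_1$ in expectation. ∎

## IV. Information

For the lower bound we must show that an unknown output geometry slows down every adaptive experiment. The total input energy is too coarse a measure for this purpose, because a learner can put enormous energy into a few directions that it already understands. We use the following quantity instead.

*Definition 4.1:* For $s>0$ and a finite sequence of vectors $b=(b_t)$, let

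$$\mathcal D_s(b)=\log\det\Big(I+s^{-1}\sum_tb_tb_t^\top\Big).$$

Subadditivity and concavity of $G\mapsto\log\det(I+G)$ give, for any fixed matrix $M$,

$$\mathcal D_s(b+b')\le2\mathcal D_s(b)+2\mathcal D_s(b'),\qquad \mathcal D_s(Mb)\le(1+\|M\|^2)\mathcal D_s(b).\tag{8}$$

If $b$ has energy at most $L$ and spans at most $j$ dimensions, then

$$\mathcal D_s(b)\le j\log(1+L/(js))\le L/s.\tag{9}$$

*a) Regression Through an Unknown Matrix:* Let $A\in\mathbb R^{d\times d'}$ have independent $N(0,v)$ entries. Let $U$ be one of the following:

- (a) an $N\times d$ matrix, $N\ge d$, with independent $N(0,1/N)$ entries, independent of $A$;
- (b) the identity matrix.

A *procedure* holds an independent seed. It adaptively chooses queries $(a_t,b_t)$, $t\le T$, and observes

$$y_t=U(a_t+Ab_t)+w_t$$

with standard Gaussian noise. Its *transcript* consists of the seed and the observations.

*Theorem 4.2:* Suppose that $\mathcal D_s(b)\le D$ on every run, where $D\ge\max(d,d')$. Let $\mathcal A$ be an event, determined by $A$ and the transcript, on which $\sum_t|a_t+Ab_t|^2\le L$. Suppose that for every fixed transcript, the set of $A$ for which $\mathcal A$ occurs has prior probability at most $e^{-h}$, $h>0$. Then

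$$\mathbf P(\mathcal A)\le0.01+\frac Ch\Big(1+\min\Big\{\frac L{vs},\,dD\Big\}+\mathcal I\Big),\tag{10}$$

where, with $S=vsD$, we have $\mathcal I=S(L+dS)/N$ in case (a) and $\mathcal I=dS$ in case (b).

The proof splits each query into a predictable part and a residual with a small Gram matrix. It then shows that the response to the residual is nearly indistinguishable from noise.

*Proof:* **Step 1: splitting the observation.** Hold each query constant over a unit interval of continuous time. Let $W^0,W^1,W^2$ be independent Brownian motions. Put $\sigma^2=vs$ and $G_t=\int_0^tbb^\top$. Introduce an auxiliary observation and its ridge estimate,

$$dZ=Ab\,dt+\sigma\,dW^0,\qquad \hat A_t=\Big(\int_0^tdZ\,b^\top\Big)(sI+G_t)^{-1}.$$

With $\alpha=\sqrt2(a+\hat Ab)$ and $\delta=\sqrt2(A-\hat A)b$, let

$$dY^1=U\alpha\,dt+dW^1,\qquad dY^2=U\delta\,dt+dW^2.$$

Feed the procedure the unit increments of $(Y^1+Y^2)/\sqrt2$. This reproduces the original experiment. Write $G_\alpha(t)=\int_0^t\alpha\alpha^\top$ and $G_\delta(t)=\int_0^t\delta\delta^\top$.

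**Step 2: the residual is small in every direction.** We use the least squares potential, as in [16]. Fix a unit vector $o\in\mathbb R^d$, and set

$$\xi=o^\top(A-\hat A)b/\sigma,\qquad \chi_t=|(sI+G_t)^{1/2}(A-\hat A_t)^\top o|^2/\sigma^2.$$

With $W=o^\top W^0$, Itô's formula gives

$$d\chi=-\xi^2dt-2\xi\,dW+d\log\det(I+G_t/s).$$

The exponential supermartingale shows that $-2\int\xi\,dW\le\frac12\int\xi^2+4x$ except with probability $e^{-x}$. On this event,

$$\int_0^T\xi^2\le2(\|A\|^2/v+D)+8x.$$

Take a union bound over a $1/4$-net of size at most $9^d$, with $x=d\log9+6$, and bound $\|A\|$ by (A1). For a sufficiently large constant multiple $S'$ of $S$, we obtain

$$\mathbf P(\|G_\delta(T)\|>S')\le0.01.\tag{11}$$

**Step 3: a reference law.** Under $\mathbf Q$, remove the drift of $Y^2$ and replace the drift of $Z$ by $\zeta$. Here $\zeta$ is either $-a$ or $\hat Ab$, whichever gives the better bound below. Under $\mathbf Q$ the transcript is independent of $A$, so $\mathbf Q(\mathcal A)\le e^{-h}$.

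Let $\mathcal F_t$ be generated by $A$, the seed and the paths of $Z,Y^1,Y^2$ up to time $t$. It does not contain $U$. Let $\vartheta$ be the first time at which $\int|a+Ab|^2$ exceeds $L$ or $\|G_\delta\|$ exceeds $S'$, or $T$ if neither happens. Up to $\vartheta$,

$$\operatorname{tr}(G_\alpha+G_\delta)\le L':=4L+3dS'.$$

Let $\hat U_t$ and $\check U_t$ be the conditional means of $U$ given $\mathcal F_t$ under $\mathbf P$ and $\mathbf Q$. By (A2), the relative entropy on $\mathcal F_\vartheta$ satisfies

$$2\,\mathrm{KL}(\mathbf P\|\mathbf Q)=\mathbf E\int_0^\vartheta\Big(\frac{|Ab-\zeta|^2}{\sigma^2}+|\hat U\delta|^2+|(\hat U-\check U)\alpha|^2\Big)dt.\tag{12}$$

The first term contributes at most $\min(L,dS')/\sigma^2$. In case (b), the second contributes at most $dS'$ and the third vanishes.

**Step 4: the last two terms in case (a).** Put $\check V=NI+G_\alpha$ and $V=\check V+G_\delta$. Under $\mathbf P$, the rows of $U$ are conditionally Gaussian with covariance $V^{-1}$. The two conditional means satisfy

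$$\hat UV=\int dY^1\alpha^\top+\int dY^2\delta^\top,\qquad \check U\check V=\int dY^1\alpha^\top.\tag{13}$$

Since $\hat U$ is a martingale and $\delta$ is adapted, Jensen's inequality gives

$$\mathbf E\int_0^\vartheta|\hat U_t\delta_t|^2dt\le\mathbf E\int_0^\vartheta|\hat U_\vartheta\delta_t|^2dt\le S'\,\mathbf E\|\hat U_\vartheta\|_F^2.$$

By the law of total variance,

$$\mathbf E\|\hat U_\vartheta\|_F^2=N\,\mathbf E\operatorname{tr}(N^{-1}I-V_\vartheta^{-1})\le L'/N.$$

For the third term, let $\Omega_t=\int_0^tdW^2\delta^\top$. Subtracting the identities (13) gives

$$(\hat U_t-\check U_t)\check V_t=\int_0^tdY^2\delta^\top-\hat U_tG_\delta(t)=\mathbf E[\Omega_t\mid\mathcal F_t].$$

As $\check V\succeq NI$, the third term contributes at most $L'N^{-2}\,\mathbf E\sup_{t\le\vartheta}\|\Omega_t\|^2$.

Add to $\Omega_\vartheta$ a conditionally independent centered Gaussian matrix whose rows are independent with covariance $S'I-G_\delta(\vartheta)$. The exponential martingale shows that the sum has independent $N(0,S')$ entries. Doob's inequality, Jensen's inequality and (A1) therefore give $\mathbf E\sup_{t\le\vartheta}\|\Omega_t\|^2\le CS'N$. Both terms are thus at most $CS'L'/N$.

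Finally, $\mathcal A\cap\{\|G_\delta(T)\|\le S'\}$ belongs to $\mathcal F_\vartheta$. Apply (A3) to this event and add (11). ∎

## V. Fundamental Limitations

Throughout this section $m\ge5$ and $n\ge2$.

*a) A Hard Family:* After rescaling inputs, we may work with $\|B\|\le15$ and penalty $\tilde\lambda=225\lambda$. Put $p=\lfloor2m/5\rfloor$ and $N=\lfloor n/3\rfloor$, and let $q\le p/2$. Write $u=(x,z',z)\in\mathbb R^q\times\mathbb R^p\times\mathbb R^p$ and consider

$$Bu=\begin{bmatrix}x\\ F\big(x+\Theta(z-X^\top z')\big)\\ U(z'+Xz)\end{bmatrix}.\tag{14}$$

Any remaining rows and columns are zero. The reference cycles through the $q$ unit vectors of the first block. The matrix $\Theta\in\mathbb R^{q\times p}$ has independent $N(0,\lambda/(25p))$ entries. Learning $\Theta$ requires probing, and the third block makes probing expensive unless $z'\approx-Xz$.

Fix $R>R^*(\lambda)$ and a policy with worst-case regret at most $R$ for this reference. Let $C_0$ be large and $c_0$ small. We use two choices of $F$:

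- (a) $n\ge C_0m$, $q=\min(k,\lfloor m/5\rfloor)$, and $F\in\mathbb R^{N\times q}$ has $N(0,1/N)$ entries;
- (b) $q=1$ and $F=1$.

Each is combined with one of two settings:

- *Visible:* $\lambda=1$, $X=0$, and the third block is deleted.
- *Hidden:* $\lambda\ge\bar k/m$, $m\ge C_0$, $n\ge C_0m$ and $R\le c_0m\sqrt{nm}$. The entries of $X\in\mathbb R^{p\times p}$ are $N(0,1/p)$, and those of $U\in\mathbb R^{N\times p}$ are $N(0,1/N)$.

All random entries are independent. Let $\mathcal B$ be the event that $\|X\|\le5$, $\|\Theta\|^2\le\lambda$, and the singular values of $F$ and of $U$, if present, lie in $[1/2,2]$. By (A1), $\mathbf P(\mathcal B)\ge0.99$. On $\mathcal B$ we have $\|B\|^2\le1+4\cdot27+4\cdot26<225$. Consequently,

$$\mathbf E\Big[1_{\mathcal B}\sum_{t=1}^T\ell_t\Big]\le R.\tag{15}$$

*Lemma 5.1:* On $\mathcal B$ there is a matrix $cI\preceq M\preceq I$ such that the optimal input for reference $r$ has $z^*=-\Theta^\top Mr/\tilde\lambda$. For any input with loss $\ell$, and with $\rho=r-(1+\tilde\lambda)x$,

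$$|\rho-Mr|^2+|z'+Xz|^2+\lambda|z-z^*|^2+\lambda^{-1}|\Theta^\top\rho+\tilde\lambda z|^2\le C\ell,\tag{16}$$

$$|x+\Theta(z-X^\top z')|^2\le4(1+\ell).\tag{17}$$

*Proof:* Let $\Gamma=\Theta[-X^\top\ \ I]$ and

$$M^{-1}=I+(1+\tilde\lambda)\big((F^\top F)^{-1}+\Gamma\Gamma^\top/\tilde\lambda\big).$$

This matrix has bounded norm on $\mathcal B$. Consider the input with $x^*=(r-Mr)/(1+\tilde\lambda)$ and $(z'^*,z^*)=-\Gamma^\top Mr/\tilde\lambda$. It satisfies

$$z'^*+Xz^*=0,\qquad F^\top F\big(x^*+\Gamma(z'^*,z^*)\big)=Mr.$$

Hence the gradient of the cost vanishes there, and the input is optimal.

The first three terms of (16) are now bounded by (3). In the visible setting, the second is controlled by the input penalty. The fourth follows from

$$\Theta^\top\rho+\tilde\lambda z=\Theta^\top(\rho-Mr)+\tilde\lambda(z-z^*).$$

Inequality (17) holds because the stage cost is at most $1+\ell$. ∎

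*b) Cheap Directions Stay Hidden:* Let $\Pi$ project onto the range of $\Theta^\top$.

*Lemma 5.2:* There is a constant $C_1$ such that, with $s=C_1R/p$, the event

$$\mathcal G=\mathcal B\cap\Big\{\sum_t\ell_t\le100R\Big\}\cap\{\mathcal D_s(\Pi^\perp z)<p\}$$

has probability at least $0.9$.

*Proof:* By (15), the first two conditions hold with probability at least $0.98$. On that event, the left side of (16), summed over time, is at most $L=CR$. Put $s=L/(\epsilon p)$ for a small constant $\epsilon\le1/2$.

In the visible setting, $\Pi^\perp z=\Pi^\perp(z-z^*)$. Thus (9) gives $\mathcal D_s(\Pi^\perp z)\le\epsilon p$.

In the hidden setting, put $\Theta$, $F$ and $X\Pi$ into the seed. These determine the first two blocks of (14), whose outputs can therefore be simulated. The third block is an instance of Theorem 4.2(a), with

$$A=X\Pi^\perp,\quad a=z'+X\Pi z,\quad b=\Pi^\perp z,\quad v=1/p,\quad d=D=p.$$

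Here $A$ and $b$ are expressed in an orthonormal basis of the range of $\Pi^\perp$. At the first step at which $\mathcal D_s(b)$ would reach $p$, scale the query down so that it equals $p$. Send zero queries afterwards.

Let $\mathcal A$ be the event that this procedure has $\mathcal D_s(b)=p$ and $\sum|a_t+Ab_t|^2\le L$. It occurs whenever the first two conditions of $\mathcal G$ hold and the third fails. For fixed queries, Gaussian integration gives

$$\mathbf E_A\exp\Big(-\frac1{2vs}\sum_t|a_t+Ab_t|^2\Big)\le e^{-p\mathcal D_s(b)/2}.$$

Since $L/(vs)=\epsilon p^2$, Markov's inequality allows $h=p^2/4$. Also,

$$\mathcal I\le\frac{2L^2}{\epsilon^2pN}\le\frac{Cc_0^2}{\epsilon^2}\,p^2.$$

Hence (10) gives $\mathbf P(\mathcal A)\le0.01+C(p^{-2}+\epsilon+c_0^2/\epsilon^2)$. This is at most $0.05$ if we choose $\epsilon$ small, then $c_0$ small, and $C_0$ large. ∎

*c) Every Time Scale Contributes:* For a large constant $C_2\ge50$, let

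$$\mathcal T=\{2^jq:j\ge1\}\cap[C_2R,T].$$

Put $\omega_t=Npq$ in case (a) and $\omega_t=pt$ in case (b).

*Lemma 5.3:* There is a constant $c_1$ such that

$$R\ge c_1\sum_{t\in\mathcal T}\min\Big\{R,\ \frac{p\,\omega_t}{\lambda R}\Big\}.\tag{18}$$

*Proof:* Fix $t\in\mathcal T$, consider only times $i\le t$, and set

$$v=t^{-1}\min\{\omega_t/R,\ \lambda R/p\}.$$

Then $v\le\lambda/(50p)$. We can therefore write $\Theta=\Theta_0+\Theta_1$ with independent Gaussian summands, where $\Theta_1$ has $N(0,v)$ entries.

Let $J=I+X^\top X$, and let $\Pi_0$ project onto the $q$-dimensional range of $J\Theta_0^\top$. Put $X,U,\Theta_0$ and $\Theta_1\Pi_0$ into the seed. The second block of (14) is then an instance of Theorem 4.2, with $F$ in the role of $U$ and

$$A=\Theta_1\Pi_0^\perp,\qquad b=\Pi_0^\perp(z-X^\top z'),\qquad d=q,\quad d'=p-q.$$

The event $\mathcal G'=\mathcal G\cap\{\|\Theta_1\|^2\le25pv\}$ has probability at least $0.89$. Three estimates hold on it.

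First, the formula for $z^*$ and the identity $\Pi_0^\perp J\Theta_0^\top=0$ give

$$b=\Pi_0^\perp\Big[J\Pi^\perp z-X^\top(z'+Xz)+J\big(\Pi(z-z^*)-\Theta_1^\top Mr/\tilde\lambda\big)\Big].$$

The last summand spans at most $2q$ dimensions. By (16) and $pvt\le\lambda R$, its energy is at most $CR/\lambda$. Using (8), (9) and $\lambda\ge q/m$, we get

$$\mathcal D_s(b)\le C\Big(p+\frac Rs+q\log\Big(1+\frac{CR}{\lambda qs}\Big)\Big)\le D,$$

where $D\ge p$ is a constant multiple of $p$. Make the procedure stop querying if it would exceed $D$. This changes nothing on $\mathcal G'$.

Second, (17) and $R\le t$ give $\sum_{i\le t}|a_i+Ab_i|^2\le L$, where $L=Ct$.

Third, consider the matrix with columns $Mr_i$, $t/2<i\le t$. All of its singular values are at least $c\sqrt{t/q}$. By (16), its squared Frobenius distance from the matrix with columns $\rho_i$ is at most $CR\le Ct/C_2$. For large $C_2$, (A4) shows that $\sum_{t/2<i\le t}\rho_i\rho_i^\top$ has at least $q/2$ eigenvalues above $ct/q$.

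Let $\mathcal A$ be the event that the second and third conclusions hold and that

$$\sum_{t/2<i\le t}|\Theta^\top\rho_i+\tilde\lambda z_i|^2\le\eta\,vpt.\tag{19}$$

The transcript fixes $\rho_i$ and $z_i$. Project each residual in (19) by $\Pi_0^\perp$ and complete the square in $A$. This confines at least $q(p-q)/2\ge pq/4$ orthonormal coordinates of $A$ to a ball of squared radius $C\eta vpq$. By (A4), for small $\eta$ we may take

$$h=\frac{pq}8\log\frac1{C\eta}.$$

In (10) we have $dD\le Cpq$, $S\le CvR$ and $qS\le Cpvt\le CR$. In case (a), $\mathcal I\le CvRt/N\le Cpq$. In case (b), $\mathcal I\le CvR\le Cp$. A small constant $\eta$ therefore gives $\mathbf P(\mathcal A)\le0.1$.

Thus, with probability at least $1/2$, the event $\mathcal G'$ occurs and (19) fails. By (16),

$$\mathbf E\Big[1_{\mathcal B}\sum_{t/2<i\le t}\ell_i\Big]\ge\frac{c\,vpt}\lambda=c\min\Big\{R,\frac{p\,\omega_t}{\lambda R}\Big\}.$$

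The intervals $(t/2,t]$ are disjoint, and the law of $B$ does not depend on $t$. Summing and using (15) proves (18). ∎

We can now combine the bounds.

*Theorem 5.4:* There are absolute constants $c,C>0$ such that, for all $m\ge5$, $n\ge2$, $1\le k\le n$, $T\ge1$ and $\lambda\in(0,1]$,

$$c\,\Psi\le R^*(\lambda)\le C\log^2(2/\lambda)\,\Psi.$$

If $k\le m$, then also $R^*(\lambda)\le C\Phi_\lambda$. For $k=1$, the lower bound holds with a constant reference.

*Proof:* **Lower bound.** We first show that $R\ge c\Phi_\lambda$ in either setting. We may assume that $T/R$ exceeds a large constant, since otherwise there is nothing to prove.

Take case (b). As $R\ge1/2$, the set $\mathcal T$ has at least $j_0=\lfloor1/c_1\rfloor+1$ elements. By (18), the minimum cannot equal $R$ at all of the $j_0$ largest ones. Hence $p^2t/(\lambda R)<R$ for some $t\ge2^{-j_0}T$, and

$$R\ge c\,m\sqrt{T/\lambda}.\tag{20}$$

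Suppose that $n<C_0m$, which can happen only in the visible setting. Then $T_1\le Cm^2$, while (20) and $R\le T$ give $m^2\le CT$. It follows that

$$T_1^2\log(e+T/T_1)\le T_1^2+T_1T\le Cm^2T,$$

so (20) already gives $R\ge c\Phi_1$.

If $n\ge C_0m$, take case (a). By (20) we have $R\ge cq$, so $|\mathcal T|\ge\log_2(T/R)-C$. All terms of (18) are now equal, and $c_1|\mathcal T|>1$. The minimum must therefore be its second argument, which yields

$$R^2\ge c\,T_\lambda^2\log(T/R).$$

Writing $x=R/T_\lambda$, we have $x^2\ge c$ and $x^2+c\log x\ge c\log(T/T_\lambda)$. Thus $x^2\ge c\log(e+T/T_\lambda)$. Together with (20), this proves $R\ge c\Phi_\lambda$.

Let $R$ decrease to $R^*$. The visible setting and Lemma 2.2 give $R^*(\lambda)\ge c\Phi_1$ for every $\lambda$. The hidden setting gives

$$R^*(\lambda)\ge c\min\{\Phi_\lambda,\ m\sqrt{nm}\}\tag{21}$$

when $\lambda\ge\bar k/m$, $m\ge C_0$ and $n\ge C_0m$.

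These restrictions can be removed. Smaller $\lambda$ is covered by Lemma 2.2, because $\Phi_{\bar k/m}\ge\min(T,m\sqrt{nm})$. If $m<C_0$ or $n<C_0m$, then $\min(T,m\sqrt{nm})\le C\Phi_1$. So (21) always holds, and combining it with $R^*(\lambda)\ge c\Phi_1$ gives $R^*(\lambda)\ge c\Psi$.

**Upper bound.** For $k\le m$, Lemma 3.1 with $\mu=\lambda$, or zero input if $\Phi_\lambda=T$, gives $R^*(\lambda)\le C\Phi_\lambda$.

The quantity $\Phi_\lambda$ is nonincreasing in $\lambda$, so $\Psi\ge\Phi_1$. If $\Phi_1=T$, we are done. Otherwise $m\le\sqrt T$, and $l=\log(T/\Phi_1)$ satisfies $l\le\log(e+T/T_1)$ and $l\le\sqrt T$. Each of $m^2$, $ml$ and $m\sqrt{nl}$ is then at most $\Phi_1$. Since $m_1=m+l+\log(2/\lambda)$, inequality (6) gives

$$R^*(\lambda)\le C\log^2(2/\lambda)\,(\Phi_1+m\sqrt{nm}).$$

This finishes the case $k\le m$. If $k>m$, then $m\sqrt{nm}=T_1\le\Phi_1\le\Psi$, and the last display suffices. ∎

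The same argument shows that continued feedback is necessary. Call a policy *two-stage* if, for some fixed $t_0$, its first $t_0$ inputs do not depend on the outputs and its later inputs use only the first $t_0$ outputs. The experiment and the estimator are otherwise arbitrary.

*Theorem 5.5:* For $\lambda=1$, the minimax regret over two-stage policies is at least

$$c\min\{T,\ (m^2n\bar k\,T)^{1/3}\}.$$

*Proof:* If $n<C_0m$, this is implied by Theorem 5.4. Otherwise use the visible setting, case (a), with $R$ larger than the two-stage minimax regret.

The plant $B=0$ shows that the first $t_0$ inputs have expected energy at most $R$. Their law does not depend on $B$, so their energy is at most $100R$ with probability $0.99$. Add this condition to $\mathcal G'$ in Lemma 5.3, and stop querying at time $\min(t,t_0)$. We may then take $L=CR$, which gives $\mathcal I\le CvR^2/N$.

The proof of that lemma now applies with $\omega_t=Npq\,t/R$. The argument leading to (20) yields $R\ge cT$ or $R^3\ge cNp^2qT$. ∎

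*Example 5.6:* Let $k=\lambda=1$ and $T=n$, with $m$ fixed. The minimax regret is of order $\sqrt{n\log n}$, whereas every two-stage policy has worst-case regret at least of order $n^{2/3}$. The controller (4) attains the former rate with a model whose error $\|\hat B-B\|$ tends to infinity with $n$.

## VI. Discussion

The dimensions of $B$ do cause phase transitions, as asked in [1], and several of them disappear if the horizon is sent to infinity first. A controller must estimate the gradient $B^\top(Bu-r)+\lambda u$. When the output residual $Bu-r$ is itself poorly known, its error multiplies the error of the model. This produces the $\sqrt{\log T}$ phase. Efficient probing also requires the matrix $B^\top B+\lambda I$, which costs about $m\sqrt{nm}$ to learn. This produces the plateau and separates the two square root phases. Neither task requires an accurate estimate of $B$.

*Directions for Future Work:* We have not determined the logarithmic dependence on $1/\lambda$ in the cost of learning $B^\top B+\lambda I$. This is the only gap beyond absolute constants in Theorem 5.4. The theorem also takes the worst case over references of a given dimension, and it assumes isotropic Gaussian noise. Removing either restriction, or finding the corresponding diagram for plants with state, remains open.

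## Appendix

**(A1) Gaussian matrices [17].** Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $x>0$. Each of the inequalities

$$\|G\|\le\sqrt a+\sqrt b+x,\qquad\sigma_{\min}(G)\ge\sqrt a-\sqrt b-x$$

holds with probability at least $1-e^{-x^2/2}$. In particular, $\mathbf E\|G\|^2\le C(a+b)$.

**(A2) Innovations and Girsanov's theorem [18, Ch. 7].** Suppose that under each of $\mathbf P$ and $\mathbf Q$, a process $Y$ is a standard Brownian motion plus a nonanticipating drift. Let $\mathcal F_t$ be generated by $Y$ and by initial data having the same law under both. Suppose that the drifts have finite expected energy up to a bounded $\mathcal F_t$-stopping time $\vartheta$. Let $\beta^{\mathbf P}$ and $\beta^{\mathbf Q}$ be their conditional means given $\mathcal F_t$, viewed as functionals of the path. If these have finite energy up to $\vartheta$ under both laws, then on $\mathcal F_\vartheta$,

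$$\mathrm{KL}(\mathbf P\|\mathbf Q)=\tfrac12\mathbf E_{\mathbf P}\int_0^\vartheta|\beta^{\mathbf P}_t-\beta_t^{\mathbf Q}|^2dt.$$

**(A3) Data processing.** If $\mathbf Q(\mathcal A)\le e^{-h}$ with $h>0$, then $\mathbf P(\mathcal A)\le(\mathrm{KL}(\mathbf P\|\mathbf Q)+\log2)/h$.

**(A4) Small balls and singular values.** A standard Gaussian vector in $\mathbb R^j$ lies in any given ball of squared radius $\epsilon j$ with probability at most $(e\epsilon)^{j/2}$. For matrices $M,M'$ of equal size, Mirsky's inequality states that $\sum_i(\sigma_i(M)-\sigma_i(M'))^2\le\|M-M'\|_F^2$.
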